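# A Short Proof of Perfect Adaptivity in Parameter-Free Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lawrence, Kalinsky, Bradfield, Carmon and Hinder showed that an unknown distance to optimality costs only a constant factor in the sample complexity of stochastic convex optimization, simultaneously in the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms. We give a short proof of this theorem. It studies a convex function of one variable: the minimum of the empirical risk over a ball, as a function of the radius. A scalar martingale bound controls this function at any fixed radius, and three fixed radii suffice to find a good ball. The same bound then certifies the solution and selects the norm. The proof needs no vector concentration inequality, no differentiability and no validation sample.

## 1 Introduction

Optimal methods for stochastic convex optimization are tuned using the distance $R^\star$ from the starting point to a minimizer. When $R^\star$ is unknown, one can try a geometric grid of values, but a union bound over the grid costs a doubly logarithmic factor. For methods charged per gradient query, such a factor is unavoidable [3].

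Lawrence et al. [1] showed that this factor disappears when only samples are counted. Their main theorem [1, Theorem 3] assumes that the Lipschitz constant $L$ and the coordinatewise Lipschitz constants $\mathbf L$ are known to within a factor of roughly $\sqrt n$. It provides an algorithm that uses $3n$ samples and, with probability at least $1-\delta$, returns $z$ with

$$
F(z)-F^\star\le \min_{x^\star\in\mathcal X^\star}O\!\left(\frac{L\|x^\star\|_2\sqrt{\ln\frac1\delta}}{\sqrt n}\wedge\frac{\|\mathbf L\|_\infty\|x^\star\|_1\sqrt{\ln\frac d\delta}}{\sqrt n}\wedge\frac{\|\mathbf L\|_1\|x^\star\|_\infty\sqrt{\ln\frac1\delta}}{\sqrt n}\right).\tag{1}
$$

Their proof compares empirical and population regularized minimizers through their gradients. This requires three empirical Bernstein inequalities for vectors, one of which rests on a new tail bound for dependent sums. A model selection method, run on a third sample, then chooses among the norms. We compare optimal values instead, which makes these tools unnecessary.

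**Our contributions.** We

1. Prove (1) from two short lemmas (Section 2). Besides the inequalities of Markov and Jensen, the only input is the regret bound for adaptive mirror descent in a ball of *known* radius. Bounds of this kind are also used in [1], and we include a proof.
2. Obtain a slightly stronger statement. It uses $2n$ samples, allows nondifferentiable losses, and needs a weaker hypothesis on the coordinatewise Lipschitz estimates.
3. Recover the companion single-norm result [1, Theorem 2] for its original algorithm and regularization parameters (Section 3). The proof of (1) does not use this part.

### 1.1 Related work

**Parameter-free optimization.** Carmon and Hinder gave doubly logarithmic upper [2] and lower [3] bounds on the cost of an unknown $R^\star$ in the gradient oracle model. The closest work to ours is [1]. The theorem is due to its authors, as is the two-stage design that we retain: choose a radius by norm-regularized empirical risk minimization (ERM), then optimize in that ball with fresh samples. They also discuss selection by the smallest upper confidence bound. Kreisler, Carmon and Hinder [4] extend the techniques of [1] to remove the Lipschitz estimate in a different setting, where model outputs may be clipped.

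**Confidence bounds for optimal values.** Guigues, Juditsky and Nemirovski [5] observed that the empirical optimal value is accurate even when empirical minimizers are poor. Lan, Nemirovski and Shapiro [6] bounded the optimal value using mirror descent. These works treat a fixed domain with known noise bounds. Lemma 1 is a bound of this type whose width is computed from the data. Our main new step is the three-radius argument of Lemma 2.

**Regret and concentration.** The proof of Lemma 1 combines online-to-batch conversion [7] with the usual exponential moment calculation behind Freedman's inequality [8]. Rakhlin and Sridharan [9] develop the general principle that regret bounds imply tail bounds. Replacing a Lipschitz constant by the largest observed gradient is also a familiar device; see, for example, [10].

### 1.2 Notation

The set $\mathcal X\subseteq\mathbb R^d$ is closed and convex and contains the reference point $0$. The functions $f_i=f(\cdot\,;S_i)$ are convex and i.i.d., and $\nabla f_i$ denotes a subgradient. Put $F=\mathbb E f_1$ and $\bar F=\frac1n\sum_{i=1}^n f_i$. Subtracting $f_i(0)$ from $f_i$ changes neither gradients nor suboptimality, so we take $f_i(0)=0$.

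Let $F^\star$ and $\mathcal X^\star$ be the minimum and the set of minimizers of $F$ on $\mathcal X$. The results are vacuous if $\mathcal X^\star$ is empty, so we assume it is not. All suprema and selections are taken to be measurable.

For $p\in\{1,2,\infty\}$, write $\|\cdot\|=\|\cdot\|_p$ and let $\|\cdot\|_*$ be its dual. We omit the subscript $p$ when the norm is fixed. Define $R^\star=\min_{x\in\mathcal X^\star}\|x\|$ and, for $r\ge0$,

$$
B_r=\{x\in\mathcal X:\|x\|\le r\},\qquad V(r)=\min_{B_r}F,\qquad \bar V(r)=\min_{B_r}\bar F .
$$

For convex Lipschitz losses, $V$ and $\bar V$ are convex, continuous and nonincreasing. Also, $V(r)=F^\star$ for $r\ge R^\star$. We write $a\wedge b=\min\{a,b\}$, and $O(\cdot)$ hides only absolute constants.

**Paper outline.** Section 2 proves (1). Section 3 treats the regularization parameters of [1]. Appendix A collects standard results, and Appendix B proves an inequality needed only in Section 3.

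## 2 Perfect adaptivity from optimal values

We use the assumption of [1], without differentiability.

**Assumption 1.** Almost surely, $\|\nabla f(x;S)\|_2\le L\le\hat L$ and $|\nabla_jf(x;S)|\le\mathbf L_j\le\hat{\mathbf L}_j$ for all $x\in\mathcal X$ and $j\le d$. The algorithm is given only $\hat L$ and $\hat{\mathbf L}$.

Let $M_i=\sup_{x\in\mathcal X}\|\nabla f_i(x)\|_*$, so that $|f_i(x)|\le M_i\|x\|$. Each norm has a true Lipschitz bound $\ell$, a known bound $\hat\ell$, an observed bound $G$ and a regret constant $\kappa$:

| $p$ | $\ell$ | $\hat\ell$ | $G$ | $\kappa$ |
|---|---|---|---|---|
| $2$ | $L$ | $\hat L$ | $\max_{i\le n}M_i$ | $3$ |
| $1$ | $\max_j\mathbf L_j$ | $\max_j\hat{\mathbf L}_j$ | $\max_{i\le n}M_i$ | $7\sqrt{\ln (2d)}$ |
| $\infty$ | $\sum_j\mathbf L_j$ | $\sum_j\hat{\mathbf L}_j$ | $\sum_j\max_{i\le n}\sup_{x\in\mathcal X}\lvert\nabla_jf_i(x)\rvert$ | $3$ |

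In every row, $\max_{i\le n}M_i\le G\le\ell\le\hat\ell$. We assume $\hat\ell>0$, since otherwise all losses vanish. For a confidence parameter $t>0$, define

$$
\varepsilon=\frac{(\kappa+2\sqrt t)\,G}{\sqrt n}+\frac{2\hat\ell t}{n},\qquad
\varepsilon^+=\frac{(\kappa+2\sqrt t)\,\ell}{\sqrt n}+\frac{2\hat\ell t}{n}.
$$

Thus $\varepsilon$ is observable, $\varepsilon^+$ is deterministic, and $0<\varepsilon\le\varepsilon^+$.

Given a radius $r$, adaptive mirror descent produces points $u_1,\dots,u_n\in B_r$, with $u_i$ determined by $f_1,\dots,f_{i-1}$. They satisfy the deterministic regret bound

$$
\frac1n\sum_{i=1}^nf_i(u_i)\le\bar V(r)+\frac{\kappa Gr}{\sqrt n},\tag{2}
$$

which we recall in Appendix A. Let $z(r)=\frac1n\sum_iu_i\in B_r$.

> **Algorithm 1.** *Input:* samples $f_1,\dots,f_{2n}$ and $\delta\in(0,1)$. Set $t=\ln(45/\delta)$.
>
> For each $p\in\{1,2,\infty\}$:
>
> 1. Using $f_1,\dots,f_n$, choose $r_p\in\arg\min_{r\ge0}\{\bar V(r)+2\varepsilon r\}$. Set $r_p=0$ if there is no minimizer.
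> 2. Recompute $z(\cdot)$, $\bar V$ and $\varepsilon$ from $f_{n+1},\dots,f_{2n}$. Set $z_p=z(r_p)$ and $U_p=\bar V(r_p)+\varepsilon r_p$.
>
> *Output:* the point $z=z_p$ whose $U_p$ is smallest.

Step 1 is norm-regularized ERM. Indeed, for $\lambda>0$, minimizing $\bar F(x)+\lambda r$ over $\{(x,r):x\in B_r\}$ in either order shows that the minimizers of $\bar V(r)+\lambda r$ are the norms of the minimizers of $\bar F(x)+\lambda\|x\|$.

### 2.1 A confidence interval at a fixed radius

**Lemma 1.** *For each fixed $r\ge0$, the following event has probability at least $1-3e^{-t}$:*

$$
\mathcal E(r):\qquad V(r)\le F(z(r))\le\bar V(r)+\varepsilon r\le V(r)+2\varepsilon r .
$$

*In particular, $|\bar V(r)-V(r)|\le\varepsilon r$ on $\mathcal E(r)$.*

*Proof.* The case $r=0$ is trivial, so let $r>0$ and put $a=\sqrt{t/n}$.

Let $q$ be the least nonnegative number with $\mathbb P(M_1>q)\le t/n$. Either $q=0$ or $\mathbb P(M_1\ge q)\ge t/n$. In both cases, independence gives $G\ge q$ with probability at least $1-e^{-t}$. The constant $s=q+\hat\ell a$ satisfies $\mathbb EM_1^2\le q^2+\hat\ell^2a^2\le s^2$.

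Let $w_i\in B_r$ be determined by $f_1,\dots,f_{i-1}$, and let $\mathbb E_{i-1}$ denote expectation given these samples. Fix a sign and put $Y_i=\pm af_i(w_i)/(sr)$. Then $|Y_i|\le aM_i/s\le1$ and $\mathbb E_{i-1}Y_i^2\le a^2$. Since $e^y\le1+y+y^2$ for $|y|\le1$,

$$
\mathbb E_{i-1}e^{Y_i}\le e^{\mathbb E_{i-1}Y_i+a^2},\qquad\text{and hence}\qquad \mathbb E\,e^{\sum_i(Y_i-\mathbb E_{i-1}Y_i)}\le e^t .
$$

By Markov's inequality, the sum in the exponent is at most $2t$ with probability at least $1-e^{-t}$. After rescaling, this reads

$$
\pm\frac1n\sum_{i=1}^n\big(f_i(w_i)-F(w_i)\big)\le2sar.\tag{3}
$$

Apply (3) with the minus sign to $w_i=u_i$. Convexity and (2) give

$$
F(z(r))\le\frac1n\sum_iF(u_i)\le\bar V(r)+\frac{\kappa Gr}{\sqrt n}+2sar .
$$

Apply (3) with the plus sign to a fixed minimizer of $F$ on $B_r$. This gives $\bar V(r)\le V(r)+2sar$. Finally, $G\ge q$ implies $\kappa G/\sqrt n+2sa\le\varepsilon$. A union bound over the three events completes the proof. ∎

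### 2.2 Localization with three radii

We need a radius that is large enough to contain a good point, yet is $O(R^\star)$. We compare $R^\star$ with one smaller and one larger radius. Monotonicity excludes everything below the smaller one, and convexity excludes everything above the larger one. No grid is needed.

**Lemma 2.** *Let $\lambda$ be any function of $f_1,\dots,f_n$ such that $0<\lambda\le\lambda^+$ almost surely, where $\lambda^+$ is a constant. Put $h(r)=\bar V(r)+\lambda r$.*

*(a) With probability at least $1-6e^{-t}$, every minimizer $\hat r$ of $h$ satisfies $V(\hat r)\le F^\star+(\lambda^++2\varepsilon^+)R^\star$.*

*(b) If $\lambda=2\varepsilon$, then with probability at least $1-6e^{-t}$, the function $h$ has a minimizer and all its minimizers are at most $3R^\star$.*

*Proof.* On $\mathcal E(R^\star)$ we have

$$
h(R^\star)\le F^\star+(\lambda+\varepsilon)R^\star.\tag{4}
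$$

(a) Let $\rho\in[0,R^\star]$ be the least radius with $V(\rho)\le F^\star+(\lambda^++2\varepsilon^+)R^\star$. This radius is deterministic. Since $V$ is nonincreasing, it suffices to show $\hat r\ge\rho$, and we may assume $\rho>0$. Continuity then gives $V(\rho)=F^\star+(\lambda^++2\varepsilon^+)R^\star>F^\star$, so $\rho<R^\star$. On $\mathcal E(\rho)\cap\mathcal E(R^\star)$, every $r\le\rho$ satisfies

$$
h(r)\ge\bar V(\rho)\ge V(\rho)-\varepsilon\rho>F^\star+(\lambda^++\varepsilon^+)R^\star\ge h(R^\star),
$$

where the last step is (4). No such $r$ is a minimizer.

(b) Fix $R>3R^\star$. On $\mathcal E(R)\cap\mathcal E(R^\star)$,

$$
h(R)\ge F^\star+\varepsilon R>F^\star+3\varepsilon R^\star\ge h(R^\star).
$$

By convexity, $h(r)>h(R^\star)$ for all $r\ge R$. So, with probability at least $1-6e^{-t}$, the minimizers of $h$ form a nonempty subset of $[0,R)$. These events are nested in $R$, and letting $R\downarrow3R^\star$ proves the claim, including when $R^\star=0$. ∎

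### 2.3 Adapting to all three norms at once

**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 satisfies, for every $p\in\{1,2,\infty\}$,*

$$
\|z_p\|_p\le3R_p^\star\qquad\text{and}\qquad\max\{F(z_p),F(z)\}-F^\star\le10\,\varepsilon_p^+R_p^\star .
$$

*Proof.* Fix $p$. By Lemma 2 with $\lambda=2\varepsilon$ and $\lambda^+=2\varepsilon^+$, with probability at least $1-12e^{-t}$,

$$
r_p\le3R^\star\qquad\text{and}\qquad V(r_p)\le F^\star+4\varepsilon^+R^\star .
$$

Conditionally on the first $n$ samples, $r_p$ is fixed, so Lemma 1 applies to the last $n$ samples at this radius. Hence, with probability at least $1-15e^{-t}$, we have $\|z_p\|\le3R^\star$ and

$$
F(z_p)\le U_p\le V(r_p)+2\varepsilon^+r_p\le F^\star+10\,\varepsilon^+R^\star .
$$

This holds for all three norms with probability at least $1-45e^{-t}=1-\delta$. On that event, $F(z)\le\min_pU_p$. ∎

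**Corollary 1** (Theorem 3 of [1]). *Let Assumption 1 hold with $\delta\in(0,1/2]$, $\hat L\le L\sqrt{n/\ln(1/\delta)}$ and $\hat{\mathbf L}_j\le\mathbf L_j\sqrt{n/\ln(1/\delta)}$ for all $j$. Then Algorithm 1 uses $2n$ samples and satisfies (1) with probability at least $1-\delta$.*

*Proof.* We have $t\le7\ln(1/\delta)$, so $\hat\ell t/n\le7\ell\sqrt{\ln(1/\delta)/n}$. Therefore $\varepsilon^+_p=O(\omega_p)$, where

$$
\omega_p=\ell_p\sqrt{\frac{\ln(1/\delta)}n}\quad(p=2,\infty),\qquad\omega_1=\ell_1\sqrt{\frac{\ln(d/\delta)}n}.\tag{5}
$$

Since $R_p^\star\le\|x^\star\|_p$ for every $x^\star\in\mathcal X^\star$, Theorem 1 gives (1). ∎

The hypothesis in [1] is $\hat{\mathbf L}_j\le\mathbf L_j\sqrt{n/\ln(d/\delta)}$, which implies ours. This completes the proof of the main theorem.

## 3 The original regularization parameters

Theorem 1 already gives a norm bound and an optimal rate in each geometry. Theorem 2 of [1] asserts these for a specific penalty built from empirical variances. We now derive that statement too.

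As in [1], let $f$ be differentiable and $n\ge2$. Put $\Delta_j(x)=\frac1n\sum_{i=1}^n(\nabla_jf_i(x)-\nabla_j\bar F(x))^2$. The penalties are

$$
\begin{aligned}
\lambda_2&=4\sqrt{\frac{\ln(6/\delta)}{n}}\;\sup_{x\in\mathcal X}\sqrt{\textstyle\sum_j\Delta_j(x)}+\frac{20\,\hat\ell_2\ln(6/\delta)}{n-1},\\
\lambda_1&=2\sqrt{\frac{2\ln(4d/\delta)}{n-1}}\;\sup_{x\in\mathcal X}\max_j\sqrt{\Delta_j(x)}+\frac{28\,\hat\ell_1\ln(4d/\delta)}{3(n-1)},\\
\lambda_\infty&=\frac92\sqrt{\frac{2\ln(18/\delta)}{n-1}}\;\sup_{x\in\mathcal X}\sum_j\sqrt{\Delta_j(x)}+\frac{48\,\hat\ell_\infty\ln(18/\delta)}{n-1}.
\end{aligned}
$$

The algorithm computes $\hat x\in\arg\min_{x\in\mathcal X}\{\bar F(x)+\lambda_p\|x\|\}$. It then runs a known-radius method on $n$ fresh samples with $R=2\|\hat x\|$, and returns the result $x_p$. As in [1], we use only the standard guarantee of that method: its output lies in $B_R$ and, with probability at least $1-\delta$, has value at most $V(R)+O(\omega_p)R$. Here $\omega_p$ is given by (5).

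For these penalties a vector inequality cannot be avoided. For mean-zero linear losses on $\mathbb R^d$, the mere existence of $\hat x$ says that $\|\nabla\bar F\|_*\le\lambda_p$. The following lemma, proved in Appendix B, covers $p=2$ and $p=\infty$ together.

**Lemma 3.** *Partition the coordinates into blocks $b$, and let $N(v)=\sum_b\|v_b\|_2$. Let $g_1,\dots,g_n$ be i.i.d. vectors with mean $\nu$ and average $\bar g$, such that $\|g_{i,b}\|_2\le C_b$. Put*

$$
C=\sum_bC_b,\qquad\hat\sigma=\sum_b\Big(\frac1n\sum_i\|g_{i,b}-\bar g_b\|_2^2\Big)^{1/2}.
$$

*For $t\ge1$, with probability at least $1-5e^{-t}$, we have $N(\bar g-\nu)\le3\hat\sigma\sqrt{t/n}+15Ct/n$.*

**Theorem 2** (Theorem 2 of [1]). *Let Assumption 1 hold, $\delta\in(0,1)$ and $p\in\{1,2,\infty\}$. With probability at least $1-3\delta$,*

$$
\|x_p\|\le14R^\star\qquad\text{and}\qquad F(x_p)-F^\star\le(14\phi_p+3\lambda_p)R^\star ,
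$$

*where $\phi_p=O(\omega_p)$.*

As in Table 1 of [1], the coefficient $\phi_p$ is specified up to an absolute constant. Ours absorbs $O(\omega_p)$ terms from both stages.

*Proof.* We may assume $\delta<1/3$. Set $t=\ln(6/\delta)$ and $\lambda=\lambda_p$. Fix $x^\star\in\mathcal X^\star$ of norm $R^\star$, and let $g_i=\nabla f_i(x^\star)$, with mean $\nu$ and average $\bar g$.

With probability at least $1-\delta$, we have $\|\bar g-\nu\|_*\le\frac34\lambda$. For $p=2$ this follows from Lemma 3 with one block, and for $p=\infty$ from Lemma 3 with $d$ blocks. For $p=1$, the scalar inequality (6) of Appendix A with $\gamma=\delta/d$ and a union bound give the stronger bound $\lambda/2$.

Optimality of $x^\star$ gives $\nu\cdot(x-x^\star)\ge0$ for $x\in\mathcal X$. On the event above, convexity therefore yields $\bar F(x)\ge\bar F(x^\star)-\frac34\lambda(\|x\|+R^\star)$, or equivalently

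$$
\bar F(x)+\lambda\|x\|\ge\bar F(x^\star)+\lambda R^\star+\tfrac14\lambda\,(\|x\|-7R^\star).
$$

Thus $\hat x$ exists and $\|x_p\|\le R=2\|\hat x\|\le14R^\star$.

Let $\beta\le\lambda$ be the second, deterministic summand of $\lambda$. The first summand is $O(\omega_p)$, because $\sum_j\Delta_j\le L^2$ and $\Delta_j\le\mathbf L_j^2$. So we may take $\lambda^+=\beta+O(\omega_p)$. Moreover, $4\hat\ell t/n\le\beta$, so $2\varepsilon^+\le\beta+O(\omega_p)$. By Lemma 2(a), with probability at least $1-\delta$,

$$
V(R)\le V(\|\hat x\|)\le F^\star+\big(2\lambda+O(\omega_p)\big)R^\star .
$$

The second stage adds at most $O(\omega_p)R$, except with probability $\delta$. A union bound completes the proof. ∎

**Limitations.** These results concern sample complexity only. Like the penalties of [1], the quantity $G$ involves a supremum over $\mathcal X$ that may be hard to compute. We do not revisit the separate model selection results in Section 2 of [1].

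## Appendix A. Standard results

**The regret bound (2).** This is the usual adaptive mirror descent analysis [11, 12, 13], written once for all three norms. Let $r>0$.

Use a single block of coordinates if $p\in\{1,2\}$, and $d$ singleton blocks if $p=\infty$. Let $m=2+2\ln d$ if $p=1$, and $m=2$ otherwise. Put $m'=m/(m-1)$. The function $\psi(v)=\frac{m-1}2\|v\|_{m'}^2$ is differentiable and $1$-strongly convex with respect to $\|\cdot\|_{m'}$ [14].

Every block of a point of $B_r$ has $m'$-norm at most $r$. For two such blocks $v$ and $w$, the Bregman divergence of $\psi$ satisfies

$$
\tfrac12\|v-w\|_{m'}^2\le D(v,w)=\psi(v)+\psi(w)-\nabla\psi(w)\cdot v\le2(m-1)r^2=:\eta^2 .
$$

Starting from $u_1=0$, set $g_i=\nabla f_i(u_i)$, $s_{i,b}=(\sum_{k\le i}\|g_{k,b}\|_m^2)^{1/2}$, and

$$
u_{i+1}\in\arg\min_{u\in B_r}\Big\{g_i\cdot u+\sum_b\frac{s_{i,b}}\eta D(u_b,u_{i,b})\Big\}.
$$

For $u\in B_r$, first-order optimality and the three-point identity give

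$$
g_i\cdot(u_{i+1}-u)\le\sum_b\frac{s_{i,b}}\eta\big[D(u_b,u_{i,b})-D(u_b,u_{i+1,b})-D(u_{i+1,b},u_{i,b})\big].
$$

Add $g_i\cdot(u_i-u_{i+1})$ and apply Young's inequality in each block. With the convention $0/0=0$,

$$
f_i(u_i)-f_i(u)\le\sum_b\Big(\frac{s_{i,b}}\eta\big[D(u_b,u_{i,b})-D(u_b,u_{i+1,b})\big]+\frac{\eta\|g_{i,b}\|_m^2}{2s_{i,b}}\Big).
$$

Now sum over $i$. By summation by parts, the first term contributes at most $\eta s_{n,b}$. So does the second, because $\|g_{i,b}\|_m^2\le2s_{i,b}(s_{i,b}-s_{i-1,b})$. The regret is therefore at most $2\eta\sum_bs_{n,b}$.

For $p\in\{2,\infty\}$, this is at most $2\sqrt2\,Gr\sqrt n$. For $p=1$, we have $\|g\|_m\le\sqrt e\,\|g\|_\infty$, so it is at most $\sqrt{8e(1+2\ln d)}\,Gr\sqrt n\le7\sqrt{\ln(2d)}\,Gr\sqrt n$. This proves (2). ∎

The next two scalar inequalities are used only for Section 3.

**Freedman's inequality [8].** Consider a martingale started at zero, whose increments are at most $c$ in absolute value and whose conditional variances sum to at most $v$. For $y\ge0$, its final value exceeds $\sqrt{2vy}+2cy/3$ with probability at most $e^{-y}$.

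**The empirical Bernstein inequality [15, Theorem 4, applied to both tails].** Let $Z_1,\dots,Z_n\in[-c,c]$ be i.i.d. with average $\bar Z$, and let $\Delta=\frac1n\sum_i(Z_i-\bar Z)^2$. For $\gamma\in(0,1)$, with probability at least $1-\gamma$,

$$
|\bar Z-\mathbb EZ_1|\le\sqrt{\frac{2\Delta\ln(4/\gamma)}{n-1}}+\frac{14c\ln(4/\gamma)}{3(n-1)}.\tag{6}
$$

## Appendix B. Proof of Lemma 3

We use Yurinskii's martingale method [16]. Applying Jensen's inequality across dependent blocks is an idea from the proof of [1, Lemma 4].

Discard blocks with $C_b=0$. Put $a=\sqrt{t/n}$ and $T=N(\bar g-\nu)$. Since $T\le2C$, the claim is trivial unless $a\le3/8$, which we assume. Let $\sigma_b^2=\mathbb E\|g_{1,b}-\nu_b\|_2^2$ and $\sigma=\sum_b\sigma_b\le C$. Then $\mathbb ET\le\sigma/\sqrt n$.

Consider the Doob martingale of $nT$. Given the past, its $i$th increment is a centered function of $g_i$ that is $1$-Lipschitz with respect to $N$. The increment is thus at most $2C$ in absolute value. Its conditional variance is at most $\mathbb EN(g_i-\nu)^2$, which is at most $\sigma^2$ by Minkowski's inequality. Apply Freedman's inequality with $y=t-1$, and use $1+\sqrt{2(t-1)}\le2\sqrt t$. With probability at least $1-3e^{-t}$,

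$$
T\le2\sigma a+\tfrac43Ca^2\le\tfrac52Ca.\tag{7}
$$

It remains to bound $\sigma$. Let $s_b^2=\frac1n\sum_i\|g_{i,b}-\nu_b\|_2^2$. Any random variable $Z\in[0,1]$ satisfies $\mathbb Ee^{-Z}\le1-\mathbb EZ/2\le e^{-\mathbb EZ/2}$. Applying this to each $\|g_{i,b}-\nu_b\|_2^2/(4C_b^2)$ gives

$$
\mathbb E\exp\Big(\frac{n(\sigma_b^2/2-s_b^2)}{4C_b^2}\Big)\le1 .
$$

Put $W_b=(\sigma_b/\sqrt2-s_b)_+/(2C_b)$. Since $(x-y)_+^2\le(x^2-y^2)_+$ for $x,y\ge0$, we get $\mathbb Ee^{nW_b^2}\le2$. By Jensen's inequality, $W=\sum_b(C_b/C)W_b$ also satisfies $\mathbb Ee^{nW^2}\le2$. Hence $W\le a$ with probability at least $1-2e^{-t}$.

The triangle inequality gives $\sum_bs_b\le\hat\sigma+T$. When $W\le a$ and (7) holds, it follows that

$$
\frac{\sigma}{\sqrt2}\le\sum_bs_b+2CW\le\hat\sigma+\tfrac92Ca .
$$

Substituting into the first inequality of (7) gives

$$
T\le2\sqrt2\,\hat\sigma a+\big(9\sqrt2+\tfrac43\big)Ca^2\le3\hat\sigma a+15Ca^2 .\qquad∎
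$$
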